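\documentclass[12pt,peerreview,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TT}{\mathbb{T}^d}

\begin{document}

\title{Entropy Dynamics of the Speed-Gradient Kinetic Equation:\\ Global Solutions and the Asymptotic Law of Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study particles that move freely in a periodic box while their local distribution follows the speed-gradient form of the maximum entropy production principle, with finitely many local conservation laws. Either the conserved quantities are bounded, or they are mass, momentum and energy on the whole velocity space, weighted by the equilibrium Maxwellian. The velocities and conserved quantities are assumed nondegenerate. The Onsager operator is a collision frequency, bounded above and below, minus a compact operator that improves integrability. We prove that every initial probability density function (pdf) of finite entropy has a global entropy solution, and that every such solution converges to Jaynes's maximum entropy pdf together with its entropy. No smallness, smoothness or a priori bound is required. For square integrable data the entropy deficit is integrable in time and is $o(1/t)$. For all other data its time integral diverges and is asymptotically equal to an explicit functional of the initial pdf. Uniqueness of solutions is not claimed.
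\end{abstract}

\section{Introduction}

The maximum entropy principle (MaxEnt) of Jaynes \cite{Jaynes} names the state that an isolated system should reach. The maximum entropy production principle (MEPP) \cite{MS} is meant to describe how the system gets there. Fradkov and Shalymov \cite{FS}, continuing \cite{Fradkov}, used the speed-gradient (SG) principle to turn MEPP into an equation for a pdf $p(t,r)$:
\begin{equation}\label{FSeq}
\dot p=-\Gamma(I-\Psi)\log p .
\end{equation}
Here $\Gamma>0$ and $\Psi$ projects onto the conserved quantities. For mass and energy constraints on a compact carrier they argued that the pdf and its entropy converge to their MaxEnt values. Their aims were to justify MEPP and to predict the evolution of entropy. Their system has no spatial structure, and they give no rate.

In a real medium the irreversible process acts at each point $x$ separately and obeys the conservation laws there, while particles stream from point to point. The SG principle then gives the kinetic equation
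\begin{equation}\label{main}
\partial_tp+v(r)\cdot\nabla_xp=-\cL\log p ,
\end{equation}
where $\cL$ is $\Gamma(I-\Psi)$ or a more general Onsager operator acting on $r$. Collision terms of this steepest entropy ascent type were proposed by Beretta \cite{Beretta}. For (\ref{main}) it is far from clear that MEPP leads to MaxEnt. Entropy production vanishes on every local Gibbs state, and in general there is no maximum principle. A priori, vacuum may appear, entropy may be trapped in thin peaks, and energy may escape to large velocities.

These obstacles are familiar from the Boltzmann and BGK equations. For weak solutions with large data \cite{DL}, compactness gives convergence to Maxwellians along sequences of times, without a rate and without excluding a loss of energy \cite{Desv,Lions}. The rates of Desvillettes and Villani \cite{DV}, made exponential in \cite{GMM}, assume regularity bounds uniform in time. Lee \cite{Lee} recently reduced the assumptions to a Gaussian lower bound and a weighted $L^\infty$ upper bound. For nonlinear models that conserve only mass, rates far from equilibrium follow from maximum principles or from bounds on macroscopic fields \cite{APT,CKS}.

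Our main result describes the relaxation of (\ref{main}) for arbitrary data of finite entropy. It uses only the structural assumptions of Section II and no a priori bound on the solution. Global entropy solutions exist, and all of them converge to the MaxEnt pdf $p^*$. The entropy deficit $H(t)=S(p^*)-S(p(t))$ is governed by the explicit function
\begin{equation}\label{law}
\cH(t)=\iint(p_0-\nu\lambda t)^+\lambda\,dx\,dr,\qquad \lambda=\log(e+p_0/p^*),
\end{equation}
where $p_0$ is the initial pdf and $\nu$ is the collision frequency of $\cL$. If $p_0\in L^2$, then $H$ is integrable and $H(t)=o(1/t)$. Otherwise
\begin{equation}\notag
\int_0^tH(s)\,ds\sim\int_0^t\cH(s)\,ds\longrightarrow\infty .
\end{equation}
The class of equations includes models of a monatomic gas with the same equilibria, conservation laws, entropy and linearization as a cutoff Boltzmann equation. We prove nothing about the nonlinear Boltzmann equation itself.

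We use velocity averaging \cite{GLPS} and the idea of measuring entropy production over a time window, as in \cite{Guo,Lee}. The main new step is Theorem 3. It compares the entropy with a truncated entropy and shows that large values of $p$ obey the scalar equation $\dot P=-\nu\log P$ along characteristics, up to controlled errors.

Section II sets up the equation and Section III introduces the MaxEnt pdf. Section IV contains the theorems and their proofs. Two auxiliary lemmas are proved in the Appendix.

\section{Speed-Gradient Principle with Local Conservation Laws}

A particle has a position $x\in\TT=\mathbb R^d/\mathbb Z^d$, $d\ge1$, and a state $r$ in a standard probability space $(\Omega,dr)$, the carrier. Its velocity is $v(r)\in\mathbb R^d$. Put $Z=\TT\times\Omega$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_Z$ for the norm of $L^2(Z)$. The measure of a set $E$ is $|E|$.

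The conserved quantities form a finite-dimensional space $V\subset L^2(\Omega)$ containing the constants, and $\Psi$ is the orthogonal projection onto $V$. Throughout we assume the following.

\begin{itemize}
\item[(A1)] Every nonzero $h\in V$ is nonzero almost everywhere.
\item[(A2)] For some $\alpha\in(0,1]$ and $C$, we have $|\{r:|n\cdot v(r)-y|\le\delta\}|\le C\delta^\alpha$ for all unit vectors $n$, all $y\in\mathbb R$ and all $\delta>0$.
\item[(A3)] The operator $\cL=\nu-\cK$ is self-adjoint and nonnegative on $L^2(\Omega)$, with null space $V$. Here $0<\nu_0\le\nu(r)\le\nu_1$, and $\cK$ is compact on $L^2(\Omega)$ and bounded from $L^2(\Omega)$ to $L^m(\Omega)$ for some $m>2$.
\end{itemize}

The initial pdf $p_0$ on $Z$ has finite entropy $S(p_0)=-\int_Zp_0\log p_0$. We are always in one of two cases.

\begin{itemize}
\item[(B)] \emph{Bounded case:} $V\subset L^\infty(\Omega)$.
\item[(G)] \emph{Gaussian case:} $\Omega=\mathbb R^d$, $dr$ is the standard Gaussian measure, $v(r)=r$, and $V$ is spanned by $1,r_1,\dots,r_d,|r|^2$. Moreover $\int_Zp_0r=0$ and $\int_Zp_0|r|^2=d$.
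\end{itemize}

An example of (B) is a ball in $\mathbb R^d$ with $v(r)=r$ and any finite family of polynomial constraints. In case (G) the reference measure is the Maxwellian with the mass, momentum and energy of the initial state, and $S$ is Boltzmann's entropy up to a conserved constant. Conditions (A1) and (A2) hold in both examples.

Condition (A3) holds for the operator in (\ref{FSeq}), with $\nu=\Gamma$. In case (G) with $d=3$ it also holds for the linearized Boltzmann operator of Maxwell molecules with a nonzero bounded angular kernel supported away from the deflection angles $0$ and $\pi$. Indeed, $\cK$ then preserves each space of Hermite polynomials of a given degree, and its norm there decays geometrically with the degree \cite{Cerc}. So $\cK$ is compact, and it maps $L^2$ to some $L^m$ by Nelson's hypercontractivity theorem \cite{Nelson}.

By Weyl's theorem $\cL$ has a spectral gap. Hence it has a bounded inverse on $V^\perp$, and
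\begin{equation}\label{gap}
\|(I-\Psi)\xi\|^2+\|\cL\xi\|^2\le C\langle\cL\xi,\xi\rangle .
\end{equation}
A local rate of change $Q$ respects the conservation laws if $Q\in V^\perp$, and it then produces entropy at the rate $-\langle Q,\log p\rangle$. For a given value of $\langle\cL^{-1}Q,Q\rangle$ this rate is largest when $Q$ is a positive multiple of $-\cL\log p$. This is the SG principle, and it yields (\ref{main}).

Let $U(t)g(x,r)=g(x-tv(r),r)$ denote free motion.

\textbf{Definition}
\emph{An entropy solution of (\ref{main}) is a function $p\ge0$ of the form}
\begin{equation}\label{duh}
p(t)=U(t)p_0+\int_0^tU(t-s)Q(s)\,ds,\qquad Q\in L^2((0,\infty)\times Z),
\end{equation}
\emph{with two properties. First, for almost every $(t,x)$, either $\log p(t,x,\cdot)\in L^2(\Omega)$ and $Q=-\cL\log p$, or $p(t,x,\cdot)=Q(t,x,\cdot)=0$ (vacuum). Second, with $D(t,x)=\langle\cL^{-1}Q,Q\rangle$,}
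\begin{equation}\label{ent}
S(p(t_2))-S(p(t_1))\ge\int_{t_1}^{t_2}\!\!\int_{\TT}D\qquad(0\le t_1\le t_2).
\end{equation}

Outside vacuum $D=\langle\cL\log p,\log p\rangle$. Almost every characteristic $P(t)=p(t,x+tv(r),r)$ is absolutely continuous with derivative $Q$, so the chain rule can be used along characteristics. Since $Q\in V^\perp$, the integrals $\int_Zp(t)h$, $h\in V$, are constant.

\section{The Maximum Entropy Density}

In case (G) put $p^*=1$. In case (B) consider the convex function $h\mapsto\int_\Omega e^h-\int_Zp_0h$ on $V$. By (A1) it tends to $+\infty$ along every ray, so it has a minimizer $h^*$. Put $p^*=e^{h^*}$. In both cases $p^*$ has the same conserved integrals as $p_0$, and $\log p^*\in V$. Therefore
\begin{equation}\notag
S(p^*)-S(p)=\int_Zp\log(p/p^*)
\end{equation}
for every pdf $p$ with these integrals. Thus $p^*$ is the unique MaxEnt pdf.

In case (B) the function $p^*$ is bounded above and below. Replace $dr$, $p$, $\cL$, $\nu$ by $p^*dr$, $p/p^*$, $(p^*)^{-1}\cL$, $\nu/p^*$. This preserves the assumptions, the notion of solution, and the functions $H$, $D$ and $\cH$. \emph{In all proofs we therefore take $p^*=1$.} With $\varphi(y)=y\log y-y+1$ we then have
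\begin{equation}\label{norm}
H(t)=\int_Z\varphi(p(t)),\qquad\int_Z(p(t)-1)h=0\ \ (h\in V),\qquad\int_Zp\log^+p\le H(0)+1 .
\end{equation}

Put $W=1$ in case (B) and $W=1+|r|^2$ in case (G). Then
\begin{equation}\label{W}
|h|\le C\|h\|W\quad(h\in V),\qquad\int_\Omega e^{W/4}<\infty .
\end{equation}
Unless stated otherwise, positive constants $c,C,\dots$ depend only on $\Omega,v,V,\cL,p^*$ and an upper bound for $H(0)$. Further dependence is shown by subscripts.

\section{Maximization of Entropy by the Kinetic Equation}

\subsection{Existence of solutions}

\textbf{Theorem 1}
\emph{Under the assumptions of Section II, equation (\ref{main}) has an entropy solution with initial pdf $p_0$.}

\textbf{Proof}

\emph{Step 1: approximation.} Let $f_n(y)=\log\max(y,1/n)$ and $\cL_n=\cL+1/n$. Consider $p=U(t)p_0+z$ with $z\in L^2((0,\tau)\times Z)$. Let $\mathcal Q_n(p)$ minimize
\begin{equation}\notag
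\int_0^\tau\!\!\int_{\TT}\Big(\tfrac12\langle\cL_n^{-1}Q,Q\rangle+\langle f_n(p),Q\rangle\Big)\quad\text{over }Q\in L^2,\ Q\ge-np .
\end{equation}
This is the projection of $-\cL_nf_n(p)$ onto a nonempty closed convex set, in an equivalent Hilbert norm. Changing $z$ translates the set, so $\mathcal Q_n(p)$ is Lipschitz in $z$, uniformly in $\tau$. The contraction principle on successive short intervals gives a global solution $p_n$ of (\ref{duh}) with $Q=Q_n=\mathcal Q_n(p_n)$. It is nonnegative because $Q_n\ge-np_n$.

Put $\xi_n=-\cL_n^{-1}Q_n$. The optimality conditions read
\begin{equation}\label{kkt}
\xi_n\le f_n(p_n),\quad\text{with equality wherever }Q_n>-np_n .
\end{equation}
They give $-\langle Q_n,f_n(p_n)\rangle\ge\langle\cL_n\xi_n,\xi_n\rangle$. Since $0\le\varphi(y)-\int_1^yf_n\le1/n$ for $y\ge0$, the chain rule yields
\begin{equation}\label{entn}
\int_Z\varphi(p_n(t_2))+\int_{t_1}^{t_2}\!\!\int_{\TT}\langle\cL_n\xi_n,\xi_n\rangle\le\int_Z\varphi(p_n(t_1))+\frac1n .
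\end{equation}
Write $\xi_n=\mu_n+\zeta_n$ with $\mu_n=\Psi\xi_n$. By (\ref{gap}), the sequences $Q_n$, $\zeta_n$ and $\xi_n/\sqrt n$ are bounded in $L^2((0,\infty)\times Z)$.

Pass to a subsequence with $Q_n\rightharpoonup Q$ and define $p$ by (\ref{duh}). Then $p_n(t)-p(t)\rightharpoonup0$ in $L^2(Z)$ for every $t$, so $p\ge0$. Fix any $\tau>0$. In the rest of the proof $t\le\tau$, and constants may depend on $\tau$. By Lemma A2(c) of the Appendix, $\rho_n=\int_\Omega p_n$ converges to $\rho=\int_\Omega p$ in $L^1((0,\tau)\times\TT)$.

\emph{Step 2: large multipliers carry little mass.} Let $A_n=\{(t,x):\|\mu_n\|>R\}$. We claim that
\begin{equation}\label{tight}
\lim_{R\to\infty}\limsup_{n\to\infty}\int_{A_n}\rho_n=0 .
\end{equation}
Fix $\delta\in(0,1)$ and let $n>1/\delta$, $\sqrt R>2\log(1/\delta)$. At a point of $A_n\times\Omega$ with $\delta\le p_n\le1/\delta$, condition (\ref{kkt}) forces
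\begin{equation}\notag
|\mu_n|\le\sqrt R\quad\text{or}\quad|\zeta_n|\ge\sqrt R/2\quad\text{or}\quad|Q_n|\ge n\delta .
\end{equation}
Such points have measure at most $\tau\omega(R^{-1/2})+C/R+C/(n\delta)^2$, with $\omega$ from Lemma A1. The points with $p_n<\delta$ or $p_n>1/\delta$ carry mass at most $\tau\delta+C/\log(1/\delta)$. Letting $n\to\infty$, $R\to\infty$ and $\delta\to0$ proves (\ref{tight}).

\emph{Step 3: strong convergence.} Let $\sigma(y)=\max(-1,\min(y,1))$, $\Sigma(y)=\int_0^y\sigma$ and $\sigma_{nk}=\sigma(p_n-p_k)$. Then
\begin{equation}\label{cauchy}
\int_Z\Sigma(p_n(\tau)-p_k(\tau))=\int_0^\tau\!\!\int_{\TT}\langle Q_n-Q_k,\sigma_{nk}\rangle .
\end{equation}
Since $\sigma_{nk}^2\le p_n+p_k$, the set $A_n\cup A_k$ contributes at most $C(\int_{A_n\cup A_k}(\rho_n+\rho_k))^{1/2}$. By (\ref{tight}) and the convergence of $\rho_n$, the upper limit of this bound tends to zero as $R\to\infty$.

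Let $\chi_n=1-1_{A_n}$. For fixed $R$ the sequence $\chi_n\xi_n$ is bounded in $L^2$. On the set $\{\chi_n\chi_k=1\}$ we insert $Q_n=\cK\xi_n-\nu\xi_n-\xi_n/n$ and treat the three terms in reverse order. The last term tends to zero in $L^2$. Next, (\ref{kkt}) shows that $(\xi_n-\xi_k)\sigma_{nk}\ge0$ except where
\begin{equation}\notag
\max(p_n,p_k)\le(1+|Q_n|+|Q_k|)/\min(n,k).
\end{equation}
On that set $\sigma_{nk}\to0$ in $L^2$. So the term with $\nu$ contributes at most $o(1)$. What remains is
\begin{equation}\label{rest}
\int_0^\tau\!\!\int_{\TT}\langle\chi_n\chi_k(\xi_n-\xi_k),\cK\sigma_{nk}\rangle .
\end{equation}
The family $\cK\sigma_{nk}$ is relatively compact in $L^2$ by Lemma A2(c). After a diagonal extraction, $\chi_n\rightharpoonup\chi$ weakly-$*$ and $\chi_n\xi_n\rightharpoonup\xi$ for every integer $R$, on every bounded time interval. As $k\to\infty$, the first factor in (\ref{rest}) converges weakly to $\chi\chi_n\xi_n-\chi_n\xi$, and this converges weakly to zero as $n\to\infty$. Weak convergence is uniform on compact sets, so the iterated upper limit of (\ref{rest}) is zero.

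Let $R\to\infty$ and use the weak lower semicontinuity of the left side of (\ref{cauchy}) in $p_k(\tau)$. We obtain $\int_Z\Sigma(p_n(\tau)-p(\tau))\to0$. Thus $p_n(\tau)\to p(\tau)$ in $L^1(Z)$ for every $\tau$.

\emph{Step 4: the limit.} We may assume that $p_n\to p$ and $Q_n/n\to0$ almost everywhere. On $\{p=0\}$ we have $Q=0$ almost everywhere, because $Q$ is the derivative of $p$ along characteristics. This covers vacuum.

Fix a typical $(t,x)$ with $\rho>0$. Consider any subsequence along which $\|\zeta_n(t,x)\|$ is bounded; one exists by Fatou's lemma. On the set $\{r:p>0\}$, which has positive measure, (\ref{kkt}) gives $\xi_n\to\log p$. If $\|\mu_n\|$ were unbounded, (A1) would give $|\mu_n|\to\infty$ almost everywhere along a further subsequence. Then $|\zeta_n|\to\infty$ on $\{p>0\}$, which is impossible. So $\xi_n$ is bounded in $L^2(\Omega)$.

On $\{r:p=0\}$ we have $\xi_n\le f_n(p_n)\to-\infty$, so this set is null. Hence $\log p\in L^2(\Omega)$, and $\xi_n\to\log p$ weakly in $L^2(\Omega)$ and strongly in $L^1(\Omega)$. As $\cK$ is compact, $Q_n\to-\cL\log p$ in $L^1(\Omega)$ along the subsequence. Since $|\{\|\zeta_n\|>R\}|\le C/R^2$, the whole sequence $Q_n$ converges to $-\cL\log p$ in measure on $\{\rho>0\}\times\Omega$. Therefore $Q=-\cL\log p$ there.

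Finally, $\varphi(p_n(t))\le C(1+\varphi(U(t)p_0)+|p_n(t)-U(t)p_0|^{3/2})$ is uniformly integrable, so the entropies converge for every $t$. Also $-\cL\xi_n\rightharpoonup Q$ and $\langle\cL_n\xi_n,\xi_n\rangle\ge\langle\cL^{-1}\cL\xi_n,\cL\xi_n\rangle$. Weak lower semicontinuity in (\ref{entn}) gives (\ref{ent}).
$\Box$

\subsection{Stability of equilibrium}

From now on $p$ is an arbitrary entropy solution under the assumptions of Section II. A \emph{window} is an interval $I=[t_0,t_0+T]$, whose length $T$ is fixed in the next theorem. We write $\|\cdot\|_I$ for the norm of $L^2(I\times Z)$ and put
\begin{equation}\notag
q^2=\int_I\int_{\TT}D,\qquad b(u)=\frac{e^u}{1+e^u},\qquad X_a(t)=\int_Z(p(t)-a)^+\log p(t)\quad(a\ge e).
\end{equation}
Note that $\|Q\|_I\le Cq$. In vacuum we set $\log p=-\infty$, so that always $b(\log p)=p/(1+p)$. The next theorem says that a solution which produces little entropy in a window is close to a single Gibbs state there.

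\textbf{Theorem 2}
\emph{Normalize $p^*=1$. There are $T$ and $C$ such that for every window there is $\ell\in V$ with $\|\ell\|\le C$ for which $g=b(\log p)-b(\ell)$ and $w=\log p-\ell$ satisfy}
\begin{equation}\label{rig}
\sup_{t\in I}\|g(t)\|_Z+\|\min(1,|w|)\|_I\le Cq .
\end{equation}
\emph{Moreover, for $t\in I$ and $a\ge e$,}
\begin{align}
\|\ell\|^2+\|\min(p(t),a)-1\|_Z^2&\le C_a\big(q^2+X_a(t)^{4/3}\big),\label{bulk}\\
H(t)&\le C_a\big(q^2+X_a(t)\big).\label{HX}
\end{align}

\textbf{Proof}

\emph{Step 1: choice of $\ell$.} Let $\bar b(r)=\int_{\TT}b(\log p(t_0))\,dx$. By (\ref{norm}), at least half of the mass lies in $\{p(t_0)\le C\}$. Hence, by concavity,
\begin{equation}\notag
\int_\Omega\min(\bar b,1-\bar b)\ge\int_Z\frac{\min(p(t_0),1)}{1+p(t_0)}\ge c .
\end{equation}
Together with Lemma A1 this gives, for $h\in V$,
\begin{equation}\notag
\int_\Omega\big(\log(1+e^h)-\bar bh\big)\ge\int_\Omega\min(\bar b,1-\bar b)|h|\ge c\|h\| .
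\end{equation}
Let $\ell$ minimize the left side over $V$. Comparison with $h=0$ gives $\|\ell\|\le C$. The stationarity condition is
\begin{equation}\label{mean0}
\int_{\TT}\Psi g(t_0)\,dx=0 .
\end{equation}

\emph{Step 2: a local inequality.} For almost every $(t,x)$,
\begin{equation}\label{loc}
\|g\|\le\|\min(1,|w|)\|\le C\big(\|\Psi g\|+D^{1/2}\big).
\end{equation}
The first inequality is clear. In vacuum the second follows from $\|\Psi g\|\ge\int_\Omega b(\ell)\ge c$. Elsewhere write $\log p=\ell+yh+\zeta$ with $h\in V$, $\|h\|=1$, $y\ge0$ and $\zeta\in V^\perp$. By (\ref{gap}), $\|\zeta\|\le CD^{1/2}$. Since $0<b'\le1$ and bounded sets of $V$ are relatively compact,
\begin{equation}\notag
\|\Psi g\|+\|\zeta\|\ge\langle b(\ell+yh)-b(\ell),h\rangle=\int_0^y\!\!\int_\Omega b'(\ell+sh)h^2\,dr\,ds\ge c\min(1,y).
\end{equation}
As $\|\min(1,|w|)\|\le\min(1,y)+\|\zeta\|$, this proves (\ref{loc}). No constant so far depends on $T$.

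\emph{Step 3: mixing.} The derivative of $g$ along characteristics is bounded by $|Q|$. Hence $\|g(t)-U(t-t_0)g(t_0)\|_Z\le C_Tq$ on $I$. By (\ref{loc}), (\ref{mean0}) and Lemma A2(a),
\begin{equation}\notag
\sqrt T\|g(t_0)\|_Z\le C\|\Psi g\|_I+C_Tq\le C\varepsilon(T)\sqrt T\|g(t_0)\|_Z+C_Tq .
\end{equation}
Fix $T$ so large that $C\varepsilon(T)\le1/2$. This bounds the first term in (\ref{rig}), and (\ref{loc}) then bounds the second.

\emph{Step 4: conservation.} The function $\min(p,a)$ is Lipschitz as a function of $p/(1+p)$. So
\begin{equation}\label{trunc}
\|\min(p(t),a)-\min(e^\ell,a)\|_Z\le C_aq .
\end{equation}
Split $Z$ according to whether $W\le8\log p$ or $p<e^{W/8}$. H\"older's inequality and $X_a\le C$ give
\begin{equation}\notag
\int_Z(p-a)^+W\le8X_a+X_a^{2/3}\Big(\int_\Omega e^{W/8}W^3\Big)^{1/3}\le CX_a^{2/3}.
\end{equation}
Using $\|\ell\|\le C$ and $\int_Z(p-1)\ell=0$, we get
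\begin{equation}\notag
c\|\ell\|^2\le c'\int_\Omega|\ell|\min(1,|\ell|)\le\int_\Omega(\min(e^\ell,a)-1)\ell\le C_a\|\ell\|\big(q+X_a^{2/3}\big).
\end{equation}
With (\ref{trunc}) this proves (\ref{bulk}). Inequality (\ref{HX}) follows from
\begin{equation}\label{phi}
\varphi(p)\le(\min(p,a)-1)^2+(p-a)^+\log p .
\end{equation}
$\Box$

\subsection{Dynamics of large values}

By (\ref{HX}), only the peaks of $p$ can delay relaxation. The obvious bound for the source that feeds them is $\|Q\|_I\le Cq$. This is too weak for a sharp rate, because (\ref{ent}) only makes the numbers $q$ square summable. We now gain a power of $q$.

\textbf{Theorem 3}
\emph{In the setting of Theorem 2 there are $\epsilon\in(0,1)$ and $C_1$ such that in every window there is a function $G\ge0$ with $\|G\|_I\le Cq^{1+\epsilon}$ and}
\begin{equation}\label{ero}
-1-C_1\|\ell\|W-G\le Q+\nu\log p\le C_1+G\qquad\text{a.e. on }\{p\ge1\}.
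\end{equation}

\textbf{Proof}

If $q=0$, then $p=e^\ell$ by (\ref{rig}) and $\ell=0$ by (\ref{norm}), so $G=0$ works. If $q\ge q_*$ for a fixed $q_*>0$, take $G=|Q|+\nu_1\log^+p$, whose norm is at most $C$. It remains to treat $0<q<q_*$, with $q_*$ as small as we need. Put $\Lambda=\log(1/q)$.

\emph{Step 1: the reference state.} We show that, for some $C_2$,
\begin{equation}\label{ref}
\int_\Omega e^\ell\le C,\qquad\|(\ell-C_2)^+\|\le Cq^2 .
\end{equation}
In case (B) this is clear. In case (G) write $\ell=\ell_0+\ell_1\cdot r+\ell_2|r|^2$; the coefficients are bounded. By (\ref{rig}) there is a time $t\in I$ at which $E=\{|w|>\sqrt q\}\subset Z$ has measure at most $Cq$. Outside $E$ we have $e^\ell=(1+O(\sqrt q))p$, so
\begin{equation}\notag
\int_{|r|\le R}e^\ell\le2+C_Rq .
\end{equation}
If $\ell_2\ge\frac12-R^{-2}$, the same integral is at least $cR^d$. Fixing first $R$ and then $q_*$, we conclude that $\ell_2\le\frac12-c$. Thus $e^\ell$ is bounded in some $L^{1+c}(\Omega)$. This gives the first bound in (\ref{ref}), and $\int_Ee^\ell W\le Cq^c$ by H\"older's inequality.

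Splitting at $p=q^{-1/2}$ and using (\ref{norm}), we find $\int_Ep\le C/\Lambda$. Conservation of energy then gives $\int_Ep|r|\le C\Lambda^{-1/2}$. So the Maxwellian $e^\ell dr$ has mass $1+O(1/\Lambda)$, mean velocity $u=O(\Lambda^{-1/2})$ and second moment at most $d+Cq^c$. Its temperature $\theta$ is therefore at most $1+C/\Lambda$. Since $\ell_2=\frac12(1-1/\theta)$ and $\ell_1=(1-2\ell_2)u$, we obtain $\ell\le C(1+W/\Lambda)$. By (\ref{W}), the second bound in (\ref{ref}) holds for large $C_2$.

\emph{Step 2: a small exceptional set.} Apply Lemma A2(b) to $|g|$. After decreasing $m>2$ if necessary, the norm of $\int_\Omega|g|$ in $L^m(I\times\TT)$ is at most $Cq$. Put $\kappa=(m-2)/(2m)$. Then
\begin{equation}\label{B}
B=\Big\{(t,x)\in I\times\TT:\int_\Omega|g|>q^\kappa\Big\}\quad\text{satisfies}\quad|B|\le Cq^{2+(m-2)/2}.
\end{equation}
We have $|g|\ge ce^{-|\ell|}\min(1,|w|)$. Splitting $\Omega$ at $W=R$, we see that outside $B$ the integral of $\min(1,|w|)$ over $\Omega$ is at most $Ce^{CR}q^\kappa+Ce^{-R/4}$. Take for $R$ a small multiple of $\Lambda$. This yields
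\begin{equation}\label{good}
\|\min(1,|w|)\|\le Cq^c\quad\text{outside }B .
\end{equation}
In particular, all vacuum points lie in $B$.

\emph{Step 3: the truncated entropy.} By (\ref{W}) and conservation of mass, $\log^+p+|\ell|$ has a bounded exponential moment on $I\times Z$. So we can take $M=C_3\Lambda$, with a fixed $C_3\ge3$, such that
\begin{equation}\notag
\eta_1=(\log^+p+|\ell|-M)^+\quad\text{satisfies}\quad\|\eta_1\|_I\le Cq^3 .
\end{equation}
Let $w_M=\max(-M,\min(w,M))$, and introduce
\begin{equation}\notag
\Phi(p)=\int_0^p(\log y-\ell)\,dy,\qquad\Phi_M(p)=\int_0^p\max(\log y-\ell,-M)\,dy .
\end{equation}
By (\ref{norm}), $\int_Z\Phi(p(t))$ differs from $H(t)$ by a constant. Also $0\le\Phi_M-\Phi\le e^{\ell-M}$ and $|\max(w,-M)-w_M|\le\eta_1$. We apply (\ref{ent}), then (\ref{ref}), and then the chain rule for $\Phi_M$. The result is
\begin{equation}\label{key}
\int_I\int_{\TT}\big(D+\langle Q,w_M\rangle\big)\le Cq^3 .
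\end{equation}

\emph{Step 4: coercivity of the integrand.} On $B$, by (\ref{gap}),
\begin{equation}\label{onB}
D+\langle Q,w_M\rangle\ge c\|Q\|^2-CM^2 .
\end{equation}
Outside $B$ put $z=w-w_M$ and $\eta_2=(|\cK w_M|-1)^+$. Here $Q=-\cL w$, so
\begin{equation}\notag
D+\langle Q,w_M\rangle=\langle\cL w,z\rangle=\int_\Omega\nu(z^2+M|z|)-\langle\cK z,z\rangle-\langle\cK w_M,z\rangle .
\end{equation}
By (\ref{good}), $z$ vanishes outside a set of measure $Cq^{2c}$. H\"older's inequality and (A3) give $|\langle\cK z,z\rangle|\le\frac{\nu_0}4\|z\|^2$ for small $q_*$. Furthermore $|\langle\cK w_M,z\rangle|\le\int_\Omega|z|+\|\eta_2\|\|z\|$, and $\nu_0M\ge1$. Hence
\begin{equation}\label{offB}
D+\langle Q,w_M\rangle\ge\tfrac{\nu_0}2\|z\|^2-C\|\eta_2\|^2 .
\end{equation}
By (A3), (\ref{good}) and $|w_M|\le M\min(1,|w|)$,
\begin{equation}\notag
\|\eta_2\|^2\le\int_\Omega|\cK w_M|^m\le C\|w_M\|^m\le CM^mq^{c(m-2)}\|\min(1,|w|)\|^2 .
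\end{equation}
By (\ref{rig}), the integral of this over the complement $B^c$ is at most $CM^mq^{2+c(m-2)}$. Insert (\ref{onB}) and (\ref{offB}) in (\ref{key}) and use (\ref{B}). Since $M$ is logarithmic in $1/q$, there is $\epsilon\in(0,1/2)$ with
\begin{equation}\label{small}
M^2|B|+\int_B\|Q\|^2+\int_{B^c}\big(\|z\|^2+\|\eta_2\|^2\big)\le Cq^{2+2\epsilon}.
\end{equation}

Outside $B$ we have $Q+\nu\log p=\nu\ell+\cK w_M+\cK z$. On $B$ we use $\log^+p\le M+\eta_1$. Therefore (\ref{ero}) holds with
\begin{equation}\notag
G=1_B\big(|Q|+\nu_1M+\nu_1\eta_1\big)+1_{B^c}\big(\eta_2+|\cK z|\big)+\nu_1(\ell-C_2)^+ .
\end{equation}
The bound on $\|G\|_I$ follows from (\ref{ref}) and (\ref{small}).
$\Box$

\subsection{Asymptotic convergence}

With $\cH$ from (\ref{law}), put $J(t)=\int_0^tH$ and $\cJ(t)=\int_0^t\cH$. By dominated convergence $\cH(t)\to0$. Integration in time gives
\begin{equation}\label{Jinf}
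\cJ(\infty)=\int_Z\frac{p_0^2}{2\nu}.
\end{equation}

\textbf{Theorem 4}
\emph{Under the assumptions of Section II, every entropy solution satisfies}
\begin{equation}\label{upper}
tH(t)\le J(t)\le C\big(1+\cJ(t)\big).
\end{equation}
\emph{In particular, $S(p(t))\to S(p^*)$ and $\int_Z|p(t)-p^*|W\to0$. In addition:}
\begin{itemize}
\item[(a)] \emph{If $p_0\in L^\beta(Z)$ with $1<\beta<2$, then $H(t)=O(t^{1-\beta}\log^{2-\beta}t)$.}
\item[(b)] \emph{If $p_0\in L^2(Z)$, then $J(\infty)\le C(1+\|p_0\|_Z^2)$, $H(t)=o(1/t)$ and $\|p(t)-p^*\|_Z\to0$.}
\item[(c)] \emph{If $p$ is bounded on $(0,\infty)\times Z$, then $H$ decays exponentially.}
\end{itemize}

\textbf{Proof}

\emph{Step 1: the accumulated error.} Use the windows $[nT,(n+1)T]$ with their numbers $q_n$. Theorems 2 and 3 then define $\ell(t)$ and $G$ for all times. Put
\begin{equation}\notag
Y(t)=\int_0^tG(s,x+sv,r)\,ds,\qquad\text{so that}\quad\|Y(t)\|_Z\le C\sum_{nT<t}q_n^{1+\epsilon}.
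\end{equation}
By (\ref{ent}), $H$ is nonincreasing and $\sum_{k\ge n}q_k^2\le H(nT)$. If $2^jT<t$, then $2^jTH(2^jT)\le J(t)$. H\"older's inequality gives
\begin{equation}\notag
\sum_{2^j\le n<2^{j+1}}q_n^{1+\epsilon}\le2^{j(1-\epsilon)/2}H(2^jT)^{(1+\epsilon)/2}\le C2^{-j\epsilon/2}J(t)^{1/2}.
\end{equation}
Sum this over large $j$ and bound the finitely many remaining terms by a constant. For every $\delta>0$ we obtain
\begin{equation}\label{Y}
\|Y(t)\|_Z^2\le\delta J(t)+C_\delta .
\end{equation}

\emph{Step 2: one characteristic.} Fix $a\ge e$ with $\nu_0\log a\ge2C_1$ and write $X=X_a$. Let $P$ be a characteristic with initial value $P_0$, and let $F=(P-a)^+$. Define
\begin{equation}\notag
N(t)=\int_0^tF\log P\,ds,\qquad\cN(t)=\int_0^t(P_0-\nu\lambda s)^+\lambda\,ds .
\end{equation}
Then $\int_ZN(t)=\int_0^tX$ and $\int_Z\cN(t)=\cJ(t)$. Also
\begin{equation}\label{cN}
cP_0\min(P_0,\lambda t)\le\cN(t)\le CP_0\min(P_0,\lambda t).
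\end{equation}
By (\ref{ero}), $\dot F\le-\frac{\nu_0}2\log P+\dot Y$ where $F>0$. Hence $F(s)\le F(s_1)+Y(s)-Y(s_1)$ for $s_1\le s$. Multiplying the differential inequality by $F$ and integrating, we get
\begin{equation}\label{Nb}
\nu_0\big(N(t)-N(s_1)\big)\le\big(F(s_1)+Y(t)\big)^2\qquad(s_1\le t).
\end{equation}
If $Y(t)>P_0$, this gives $N(t)\le CY(t)^2$. If $Y(t)\le P_0$, it gives $N(t)\le CP_0^2$. In that case also $F\le2P_0$ on $[0,t]$, so $N(t)\le CP_0\lambda t$. In both cases $N(t)\le C(\cN(t)+Y(t)^2)$.

\emph{Step 3: conclusion.} Integrating (\ref{HX}) in time, we find
\begin{equation}\notag
J(t)\le C\Big(1+\int_0^tX\Big)\le C\big(1+\cJ(t)+\|Y(t)\|_Z^2\big).
\end{equation}
By (\ref{Y}) the last term can be absorbed, which proves (\ref{upper}). Since $\cJ(t)=o(t)$, we have $H(t)\to0$. Pinsker's inequality gives $p(t)\to1$ in $L^1(Z)$. As $W\in V$, the integral $\int_ZpW$ equals $\int_\Omega W$, and Scheff\'e's lemma gives the weighted convergence.

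Part (a) follows from (\ref{cN}) and the inequality $P_0\min(P_0,\lambda t)\le C_\beta P_0^\beta(t\log t)^{2-\beta}$ for $t\ge2$.

In part (b), the bound on $J(\infty)$ follows from (\ref{Jinf}), and a nonincreasing integrable function is $o(1/t)$. By (\ref{Y}), $Y(\infty)\in L^2(Z)$. So $P(t)\le a+P_0+Y(\infty)$ is dominated in $L^2(Z)$, and convergence in measure implies convergence in $L^2(Z)$.

For part (c), take $a\ge\sup p$ in (\ref{HX}). Then $H(t+T)\le C_a(H(t)-H(t+T))$ for all $t$.
$\Box$

\subsection{Asymptotics of the differential entropy}

Outside $L^2$, the estimate (\ref{upper}) for $J$ becomes an asymptotic equality with constant one.

\textbf{Theorem 5}
\emph{Under the assumptions of Section II, let $p_0\notin L^2(Z)$. Then $\cJ(t)\to\infty$, and every entropy solution satisfies}
\begin{equation}\notag
\lim_{t\to\infty}\frac{\int_0^t\big(S(p^*)-S(p(s))\big)\,ds}{\int_0^t\cH(s)\,ds}=1 .
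\end{equation}
\emph{If $\cH$ is regularly varying with index in $(-1,0]$, then $S(p^*)-S(p(t))\sim\cH(t)$.}

\textbf{Proof}

We keep the notation of the last proof. Constants $C_\delta$ may now depend on the solution. By (\ref{Jinf}), $\cJ\to\infty$. By (\ref{upper}) and (\ref{Y}), $J=O(\cJ)$ and $\|Y\|_Z^2=o(\cJ)$. Also $X\le CH\to0$, so $\|\ell(t)\|\to0$ by (\ref{bulk}).

\emph{Step 1: the peaks carry the deficit.} Put $\Delta=\|\min(p,a)-1\|_Z^2$. By (\ref{bulk}),
\begin{equation}\notag
\int_0^t\Delta\le C\Big(1+\int_0^tX^{4/3}\Big)=o(\cJ).
\end{equation}
We have $\varphi(p)\ge(p-a)^+(\log p-1)$ and $|\{p>a\}|\le\Delta$. Together with (\ref{phi}), this gives for every $A>a$
\begin{equation}\notag
X-\frac X{\log A}-A\Delta\le H\le X+\Delta .
\end{equation}
Hence $J(t)=\int_ZN(t)+o(\cJ(t))$.

\emph{Step 2: most peaks decay linearly.} Fix a small $\delta>0$ and then a large $A$. Call a characteristic regular at time $t$ if
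\begin{equation}\notag
P_0\ge\max(A,e^{W/8})\quad\text{and}\quad Y(t)\le\delta P_0 .
\end{equation}
On such a characteristic $W\le8\lambda$, and $P\le2P_0$ up to time $t$. Let $s_1$ be the first time at which $P=\delta P_0$, or $s_1=t$ if there is no such time before $t$. For large $A$ we have $|\log P-\lambda|\le\delta\lambda$ on $[0,s_1]$. There (\ref{ero}) gives
\begin{equation}\notag
|\dot P+\nu\lambda|\le C\big(\delta+\|\ell(s)\|\big)\lambda+\dot Y .
\end{equation}
Now $\int_0^s\|\ell\|\le\delta s+C_\delta$, and $C_\delta\lambda+a\le\delta P_0$ for large $A$. With $\tau=P_0/(\nu\lambda)$ we obtain
\begin{equation}\notag
\big|P(s)/P_0-(1-s/\tau)\big|\le C\delta(1+s/\tau)\qquad(s\le s_1).
\end{equation}
Since $P\ge0$, this forces $s_1\le2\tau$. It also shows that $F(s)=(P_0-\nu\lambda s)^++O(\delta P_0)$ on $[0,s_1]$. By (\ref{cN}),
\begin{equation}\notag
|N(s_1)-\cN(s_1)|\le C\delta P_0\lambda s_1\le C\delta\,\cN(t).
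\end{equation}
If $s_1<t$, then $s_1=\tau(1+O(\delta))$. In this case $\cN(t)\ge cP_0^2$ and $\cN(t)-\cN(s_1)\le C\delta^2P_0^2$, while $N(t)-N(s_1)\le C\delta^2P_0^2$ by (\ref{Nb}). Thus $|N(t)-\cN(t)|\le C\delta\,\cN(t)$ on every regular characteristic.

On the other characteristics, (\ref{cN}) and (\ref{Nb}) give
\begin{equation}\notag
N(t)+\cN(t)\le C(P_0+Y(t))^2\le C_\delta\big(A^2+e^{W/4}+Y(t)^2\big).
\end{equation}
The integral of the right side over $Z$ is $o(\cJ)$. Therefore $\limsup|J/\cJ-1|\le C\delta$, and $\delta$ is arbitrary.

The last assertion follows from Karamata's theorem and the monotone density theorem \cite{BGT}, because $H$ is nonincreasing.
$\Box$

\textbf{Example}
In case (G), start from a local Maxwellian whose density, mean velocity and temperature are continuous in $x$, with positive density and temperature. The equilibrium temperature is $1$. Suppose that the largest initial temperature is $\theta>2$. A Gaussian tail estimate gives $|\{p_0>y\}|=y^{-\theta/(\theta-1)+o(1)}$, so $\cH(t)=t^{-1/(\theta-1)+o(1)}$. Combine Theorem 5 with the inequalities $tH(t)\le J(t)$ and $t^{1+\delta}H(t)\ge J(t^{1+\delta})-J(t)$. Every entropy solution then satisfies
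\begin{equation}\notag
S(p^*)-S(p(t))=t^{-1/(\theta-1)+o(1)} .
\end{equation}
So even smooth data can relax only algebraically, and the exponent is set by the hottest point of the initial state.

\section{Conclusion}

For the class of systems in Section II, maximal entropy production at each point, combined with free motion, drives every state of finite entropy to the global MaxEnt state. No entropy deficit stays trapped in peaks, and no energy is lost at infinity.

The analysis also predicts the evolution of entropy, as \cite{FS} set out to do. The accumulated deficit is finite exactly when the initial pdf is square integrable. When it is infinite, its leading term is given by (\ref{law}). That term involves only the initial pdf, the equilibrium and the collision frequency. It does not depend on the velocity field or on $\cK$.

Two questions are left open. We do not know whether entropy solutions are unique. We also do not know whether bounded data stay bounded in case (B), which by Theorem 4(c) would improve the rate $o(1/t)$ to an exponential one for such data.

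\appendix
{\bf Auxiliary Facts}

\textbf{Lemma A1}
\emph{Let $\omega(\delta)$ be the supremum of $|\{|h|\le\delta\}|$ over $h\in V$ with $\|h\|=1$. Then $\omega(\delta)\to0$ as $\delta\to0$.}

\textbf{Proof}
Otherwise there are unit vectors $h_j\to h$ in $V$ and $\delta_j\to0$ with $|\{|h_j|\le\delta_j\}|\ge c$. Then $|\{|h|\le\delta\}|\ge c$ for every $\delta>0$, contrary to (A1).
$\Box$

The next lemma is a form of the velocity averaging lemma \cite{GLPS}. We include the proof because we need its dependence on the length of the time interval.

\textbf{Lemma A2}
\emph{Let $I=[0,T]$, $g_0\in L^2(Z)$, $f\in L^2(I\times Z)$ and $g(t)=U(t)g_0+\int_0^tU(t-s)f(s)\,ds$.}
\begin{itemize}
\item[(a)] \emph{If $\int_{\TT}\Psi g_0\,dx=0$, then $\|\Psi U(\cdot)g_0\|_I\le\varepsilon(T)\sqrt T\|g_0\|_Z$. Here $\varepsilon(T)$ does not depend on $g_0$, and $\varepsilon(T)\to0$ as $T\to\infty$.}
\item[(b)] \emph{The norm of $\int_\Omega g$ in $L^{2+2\alpha/d}(I\times\TT)$ is at most $C_T(\|g_0\|_Z+\|f\|_I)$.}
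\item[(c)] \emph{Any compact operator on $L^2(\Omega)$ maps the functions $g$ with $\|g_0\|_Z+\|f\|_I\le1$ into a relatively compact subset of $L^2(I\times Z)$.}
\end{itemize}

\textbf{Proof}
Let $u\in L^2(\Omega)$ and $k\in\mathbb Z^d\setminus\{0\}$. Bound the indicator of $I$ by $e^{1-t^2/T^2}$ and integrate in $t$. Schur's test and (A2) give
\begin{multline}\label{four}
\int_0^T\Big|\int_\Omega e^{-2\pi itk\cdot v}u\,dr\Big|^2dt\le CT\iint e^{-\pi^2T^2(k\cdot(v(r)-v(r')))^2}|u(r)||u(r')|\,dr\,dr'\\
\le CT(T|k|)^{-\alpha}\|u\|^2 .
\end{multline}
We apply this to the Fourier coefficients in $x$ of $\psi g_0$ and $\psi f(s)$, where $\psi(r)$ is bounded.

In (a) the mode $k=0$ does not contribute. Approximate an orthonormal basis of $V$ within $\delta$ by bounded functions. Then (\ref{four}) gives $\varepsilon(T)^2\le C\delta^2+C_\delta T^{-\alpha}$ for every $\delta>0$.

By (\ref{four}) and Minkowski's inequality, $\langle\psi,g\rangle$ is bounded in $L^2(I;H^{\alpha/2}(\TT))$. It is also bounded in $L^\infty(I;L^2(\TT))$. For $\psi=1$, the Gagliardo--Nirenberg inequality gives (b).

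For (c), approximation in operator norm reduces the claim to the averages $\langle\psi,g\rangle$ with $\psi$ and $\psi v$ bounded. Their high Fourier modes are uniformly small by the bound just proved. Each single mode is bounded in $H^1(I)$. This gives compactness.
$\Box$

\end{document}
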